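# False Convergence of an Adaptive Interior Point Method in Function Space – a Counterexample and a Sharp Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

The interior point algorithm of Schiela and Günther for state constrained optimal control is steered by estimates in a barrier weighted norm. We show that these estimates cannot guarantee convergence, even if all Newton steps are exact. We consider distributed control of $-\Delta+1$ with Neumann conditions on the unit cube and control cost $\alpha\le 2\cdot10^{-3}$. For every barrier order and every choice of the user parameters we construct a $C^{1,1}$ state bound that is inactive at the solution and defeats the algorithm. Started at a suitable point of the central path, it accepts every step, reduces the barrier parameter at the maximal rate, and reports errors that tend to zero linearly. Its iterates converge to a non-optimal point. We also prove an a-posteriori error bound in which the simplified Newton correction is multiplied by the square root of the total barrier weight. The example shows that the order of this factor is optimal.

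**AMS MSC 2020:** 90C51, 49M15, 65J15

**Keywords:** interior point methods, function space, state constraints, contraction estimates, false convergence

## 1 Introduction

Adaptive path-following methods replace the constants of a convergence theory by quantities that are measured at run-time. For optimal control problems with pointwise state constraints, Schiela and Günther [12] have built a complete interior point algorithm on this principle, following the affine invariant approach of [4]. It estimates the contraction of Newton's method, the distance to the central path, and the slope of that path. All three are measured in a "natural" norm, an $L_2$-norm weighted by the second derivative of the barrier.

The justification of these estimates is local. For a fixed barrier parameter $\mu$, the estimates of contraction and slope become exact as the iterate approaches the path [12, Prop. 3.4, Prop. 4.3]. The convergence theory in [11], on the other hand, keeps the iterates close to the path in a stronger norm, which includes the maximum norm. One would like to close this gap, either by a reliability result that is uniform in $\mu$, or by a convergence proof for the adaptive algorithm itself.

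We show that neither is possible, even without discretization errors. We use the equation of the numerical experiments in [12], with Neumann conditions and a control cost $\alpha\le2\cdot10^{-3}$, which includes the value $10^{-3}$ used there. The desired state is zero and the lower bound is negative, so the solution is zero and the constraint is inactive. Nevertheless, for a suitable $C^{1,1}$ bound and a start on the central path, every test of the algorithm is passed, while

$$\text{estimated error}\to0,\qquad \text{true error}\to1 .$$

The estimated contraction stays below any prescribed positive number, and the true contraction tends to one. More cautious parameters do not help, since there is such an example for each choice of them. The bound depends on this choice and has a very large $C^{1,1}$-norm. Our result thus limits what can be proved under the assumptions of [12]; it says nothing about typical performance.

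The mechanism can be described in mechanical terms. A linearized barrier acts like a spring, which can *pull* the state towards the bound. A stiff spring hardly moves under this tension, so that the simplified Newton correction is small in the natural norm. In our example each step releases one such spring, while pointwise damping creates a stiffer one next to it. The stiffness is also the quantity that is missing in the error estimate, and we determine its sharp power.

Several failures of related methods are known. The idea of jamming, in which ever shorter moves between constraints lead to a non-optimal limit, is classical; see Wolfe [15]. Affine scaling can converge to non-optimal points of linear programs [8] and of semi-infinite linear programs [13]. Interior point methods can fail on nonconvex problems [14] and on problems with complementarity constraints [6]. Closest to the test studied here is the example of Ascher and Osborne [1], in which a damped Newton method cycles although the natural monotonicity test is satisfied. Papadopoulos and Hintermüller [9] show that active set methods release contact only layer by layer in obstacle problems. We are not aware of an earlier example in which an adaptive barrier method for a strictly convex control problem starts on the central path, loses it, and reports convergence. The barrier methods in [2, 5] are controlled differently, and our result does not apply to them.

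Section 2 recalls the algorithm and analyzes a single step. In Section 3 we construct the state bound. Section 4 follows the iteration and leads to the main result, Theorem 4.6. Section 5 contains the sharp error bound.

## 2 Interior Point Path-following

### 2.1 The Model Problem

Let $\Omega=]0;1[^d$ with $d\le3$, let $A=-\Delta+1$ with homogeneous Neumann conditions, and let $0<\alpha\le1$. For $y_d\in L_2(\Omega)$ and $\underline y\in C^{1,1}(\overline\Omega)$ consider

$$\min\ J(y,u)=\tfrac12\|y-y_d\|_{L_2}^2+\tfrac\alpha2\|u\|_{L_2}^2\quad\text{s.t.}\quad Ay=u,\quad y\ge\underline y. \tag{1}$$

We call $s=y-\underline y$ the slack. The barrier function of order $q\ge1$ has the first derivative $-\lambda(s)$ and the second derivative $W(s)$, where

$$\lambda(s):=\mu^qs^{-q},\qquad W(s):=q\mu^qs^{-q-1}.$$

With $x=(y,p)$ and $u=p/\alpha$, the central path $x(\mu)$ is described by

$$F(x;\mu):=\big(y-y_d-\lambda(y-\underline y)+Ap,\ -Ay+\alpha^{-1}p\big)=0.$$

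It converges to the solution $x_{opt}$ with the rate $O(\sqrt\mu)$ [10]. The natural norm, and the norm in which [12] reports errors, are

$$\|\delta x\|_{x;\mu}:=\big\|\sqrt{1+W(s)}\,\delta y\big\|_{L_2}+\alpha^{-1/2}\|\delta p\|_{L_2},\qquad \|x\|_0^2:=\|y\|_{L_2}^2+\alpha^{-1}\|p\|_{L_2}^2 .$$

Let $H\subset H^2(\Omega)$ consist of the functions with vanishing normal derivative. We equip it with the scalar product

$$a(v,w):=\int_\Omega vw+\alpha\,Av\,Aw$$

and the norm $\|v\|_a=\|(v,\alpha Av)\|_0$. There is a constant $C_\infty$ with $\|v\|_\infty\le C_\infty\|v\|_a$.

### 2.2 Corrector and Step Size Control

We recall the algorithm of [12, Sec. 3.4, Sec. 4.3] for exact steps in function space. Such steps meet every requirement on the discretization error. The user parameters are $\Theta_{des},\Lambda_{des}>0$ and the smallest admissible reduction factor $\sigma\in]0;1[$, which is $1/16$ in [12].

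**Pointwise damping.** For a slack $s>0$ and a target $s'\in\mathbb R$ let $\mathcal D(s,s'):=s'$ if $s'\ge s$. Otherwise let $\mathcal D(s,s')$ be the positive solution $s_+$ of

$$s_+-\lambda(s_+)=s-\lambda(s)+(1+W(s))(s'-s). \tag{2}$$

This is [12, (26)]. By $x\oplus\delta x$ we denote the point with slack $\mathcal D(s,s+\delta y)$ and adjoint state $p+\delta p$.

**The corrector.** Given $x_-$ and $\mu$, write $\|\cdot\|=\|\cdot\|_{x_-;\mu}$ and compute

$$\begin{aligned}\delta x&:=-F'(x_-;\mu)^{-1}F(x_-;\mu), & x_+&:=x_-\oplus\delta x,\\ \delta\overline x&:=-F'(x_-;\mu)^{-1}F(x_+;\mu), & x&:=x_+\oplus\delta\overline x.\end{aligned} \tag{3}$$

The contraction and the distance to the path are estimated by

$$[\Theta]:=\frac{\|\delta\overline x\|}{\|\delta x\|},\qquad [e]:=\frac{[\Theta]}{1-[\Theta]}\|x-x_-\|.$$

The last update in (3) is performed only if $[\Theta]\le1/4$. The corrector stops successfully after this first step if

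$$[\Theta]\le\tfrac12,\qquad \|x-x_-\|\ge\tfrac12\|\delta x\|,\qquad [e]\le\Lambda_{des}\|x-x_-\|. \tag{4}$$

The other branches of the corrector will never be entered.

**Update of the homotopy parameter.** Let $[\omega]:=[\Theta]/\|x-x_-\|$ and $[x_\mu]:=-F'(x;\mu)^{-1}F_\mu(x;\mu)$. The remaining length of the path is estimated by $[L]:=2\mu\|[x_\mu]\|_{x;\mu}$. The next parameter is $\sigma'\mu$, where $\sigma'\ge\sigma$ is the smallest number with

$$[\omega]\,\sigma'^{-1/2}\Big([e]+[L]\big(1-\sqrt{\sigma'}\big)\Big)\le\Theta_{des}. \tag{5}$$

The algorithm terminates when $[e]$ and $[L]$ are below a given tolerance.

### 2.3 Analysis of a Single Step

Let $\varepsilon:=\mu^{q/(q+1)}$. Then $\lambda(\varepsilon)=\varepsilon$, and for all $s>0$

$$Ws=q\lambda,\qquad W=q(\varepsilon/s)^{q+1}=q(\lambda/\varepsilon)^{1+1/q},\qquad \lambda\le\varepsilon(1+W). \tag{6}$$

Within a step, $s$ denotes the slack of $y_-$, and $\lambda$ and $W$ without argument are evaluated at $s$. We set

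$$K:=\int_\Omega W,\qquad a_W(v,w):=a(v,w)+\int_\Omega Wvw,\qquad \|v\|_W^2:=a_W(v,v).$$

The undamped states $\hat y:=y_-+\delta y$ and $\overline y:=y_++\delta\overline y$ have the slacks $\hat s$ and $\overline s$. Further, $s_+=\mathcal D(s,\hat s)$ and $g:=s_+-\hat s$. Positive and negative parts are written as $v^\pm\ge0$.

The second rows of the systems in (3) show that $\hat y,\overline y\in H$, that $p_+=\alpha A\hat y$, and that $p=\alpha A\overline y$. The first rows then yield, for all $v\in H$,

$$a(\hat y,v)+\int W(\hat y-y_-)v=\int(\lambda+y_d)v, \tag{7}$$

$$a_W(\overline y-\hat y,v)=\int Rv,\qquad R:=\lambda(s_+)-\lambda+W(s_+-s). \tag{8}$$

**Lemma 2.1.** *For $s>0$ and $\hat s\in\mathbb R$, the number $s_+$ lies between $s$ and $\hat s$, and*

*(i) $(1+W)\hat s^-\le\lambda(s_+)\le\varepsilon+(q+1)\lambda+(1+W)\hat s^-$,*

*(ii) $0\le g\le\varepsilon+\hat s^-$,*

*(iii) $(1+W)g\le R\le W|\hat s|+\varepsilon(1+W)+\hat s^-$,*

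*(iv) $R\le W(\min\{s,\hat s\})\,|\hat s-s|$, if $\hat s>0$.*

*Proof.* If $\hat s\ge s$, then $g=0$ and $\lambda(s_+)\le\lambda$. Convexity of $\lambda$ gives $0\le R\le W(\hat s-s)$, and all assertions follow.

Let $\hat s<s$. Since $s-\lambda(s)$ is increasing and concave, $\hat s\le s_+\le s$. By (6), equation (2) reads

$$\lambda(s_+)=s_++(q+1)\lambda-(1+W)\hat s .$$

Together with $\min\{s_+,\lambda(s_+)\}\le\varepsilon$ this gives (i). It also gives $g\le\lambda(s_+)$, because $W\hat s\le q\lambda$. As $g\le s_++\hat s^-$, we obtain (ii). Equation (2) is equivalent to $R=(1+W)g$, which proves (iii). Finally, $R\le\lambda(\hat s)-\lambda(s)$ for $\hat s>0$ implies (iv). □

The lemma applies to the second damping in (3) as well, with $(s_+,\overline s)$ in place of $(s,\hat s)$. The tests of the corrector are governed by

$$\Gamma:=\|\overline y-\hat y\|_W+\big\|\sqrt{1+W}\,g\big\|_{L_2}.$$

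**Lemma 2.2.** *We have $\|\delta\overline x\|\le2\Gamma$ and $\big|\|x-x_-\|-\|\delta x\|\big|\le3\Gamma$. If $p_-=\alpha A\tilde y$ with $\tilde y\in H$, then $\|\hat y-\tilde y\|_a\le C\|\delta x\|$. With $\lambda$ and $K$ evaluated at the new iterate $x$,*

$$[L]\le C\min\big\{\|\lambda\|_{L_1},\ \varepsilon\sqrt{1+K}\big\}. \tag{9}$$

*Here $C$ depends only on $\alpha$ and $q$.*

*Proof.* For $v\in H$ we have $\|(v,\alpha Av)\|\le\sqrt2\|v\|_W$. The first two assertions follow from $\delta\overline y=\overline y-\hat y-g$, from $x_+-x_-=\delta x+(g,0)$, and from $\|x-x_+\|\le\|\delta\overline x\|$. The third follows from $\delta p=\alpha A(\hat y-\tilde y)$. Finally, at the new iterate the state component $v$ of $\mu[x_\mu]$ satisfies $\|v\|_W^2=q\int\lambda v$. Estimating the integral by $\|v\|_\infty\le C_\infty\|v\|_a$, or by (6), gives (9). □

## 3 Construction of the State Bound

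In this and the next section, $y_d=0$ and $\alpha\le2\cdot10^{-3}$. The bound and the starting point will depend on the first coordinate only. The same is then true for all iterates, and the norms reduce to their one-dimensional versions. We therefore take $d=1$, where $H$ is embedded into $C^{1,1/2}[0;1]$.

### 3.1 Reference States

Let $\mathcal L:=1+\alpha A^2$. Define $G_t\in H$ by $a(G_t,v)=v(t)$. For $f\in L_1$ define $Gf\in H$ by $a(Gf,v)=\int fv$. Let $\varkappa$ be the square root of $1+i\alpha^{-1/2}$ in the first quadrant. Then

$$G_t(t')=-\alpha^{-1/2}\operatorname{Im}\frac{\cosh(\varkappa t)\cosh(\varkappa(1-t'))}{\varkappa\sinh\varkappa}\qquad(t\le t').$$

Thus $N(t):=\|G_t\|_a=G_t(t)^{1/2}$ is smooth and positive. Each $G_t$ belongs to $C^2[0;1]$, and $t\mapsto G_t$ is continuously differentiable in $H$.

Our restriction on $\alpha$ ensures that $(\operatorname{Im}\varkappa)^2=\frac12\big(\sqrt{1+1/\alpha}-1\big)>\pi^2$. Choose $b>0$ so small that $(1-b)\operatorname{Im}\varkappa>\pi$ and

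$$\mathcal L\big[(t^2-t_1^2)(t^2-t_2^2)\big]=24\alpha+O(b^2)>0\qquad\text{for all }t,t_1,t_2\in[0;b].$$

The following lemma shows that a positive force can produce prescribed, in particular negative, values of the state.

**Lemma 3.1.** *Let $0<t_0<t_1<t_2<b$ and $z\in C[0;1]$. There is a smooth function $f>0$ on $[0;1]$ such that $w=Gf$ agrees with $z$ at $t_1$ and $t_2$ and satisfies $w\ge z$ on $[0;t_0]$.*

*Proof.* Let $\tilde w=c_0+c_1t^2+c_2(t^2-t_1^2)(t^2-t_2^2)$, where $c_0,c_1$ are fixed by the interpolation conditions. For large $c_2$ we have $\tilde w\ge z$ on $[0;t_0]$ and $\mathcal L\tilde w>0$ on $[0;b]$. Extend $\mathcal L\tilde w|_{[0;b]}$ to a smooth function $f_0>0$. For $0\le f_1\in C_c^\infty(]b;1[)$, continue $\tilde w|_{[0;b]}$ as a solution of $\mathcal Lw=f_0+f_1$. It suffices to find $f_1$ such that $w'(1)=w'''(1)=0$, because then $w=G(f_0+f_1)$.

Let $v$ solve $\mathcal Lv=f_1$ with $v=0$ on $[0;b]$. The pairs $(v'(1),v'''(1))$ form a convex cone, and we show that it is $\mathbb R^2$. The solutions of $\mathcal L\zeta=0$ with $\zeta'(1)=\zeta'''(1)=0$ are $\zeta=\operatorname{Re}(c\cosh\varkappa(1-t))$ with $c\in\mathbb C$. For them

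$$\int f_1\zeta=\alpha\big(v'''\zeta+v'(\zeta''-2\zeta)\big)(1).$$

If the cone were contained in a half plane, some $\zeta\neq0$ of this form would thus be nonnegative on $[b;1]$. At $t'=1-\pi/\operatorname{Im}\varkappa>b$, the value $\zeta(t')$ is a negative multiple of $\zeta(1)=\operatorname{Re}c$. Hence $\operatorname{Re}c=0$, and $\zeta$ is a multiple of $\sinh((1-t)\operatorname{Re}\varkappa)\sin((1-t)\operatorname{Im}\varkappa)$. This function changes sign at $t'$, a contradiction. □

From now on we use the coordinate $r=t-b/2$. Define $\gamma$ and $\rho\in]0;1[$ by

$$\gamma:=(1+1/q)(2+1/q),\qquad \rho^{3+2\gamma}=\sigma^{\gamma q/(q+1)}. \tag{10}$$

Let $\phi_r:=G_r/N(r)$. Evaluation of $v$ and of $v'$ at $r=0$ are independent functionals on $H$. Hence $\beta:=\frac12\|\partial_r\phi_r|_{r=0}\|_a^2$ is positive, and

$$\frac{\phi_{r'}(r)}{N(r)}=a(\phi_r,\phi_{r'})=1-(\beta+o(1))(r-r')^2\qquad(r,r'\to0). \tag{11}$$

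Put

$$c_*:=\beta\,\frac{1-\rho^{3/2}}{1+\rho^{3/2}},\qquad E(r):=-N(r)(1+c_*r^2).$$

For a small $h>0$ let $h_k:=h\rho^k$ for $k\ge0$, and let $h_{-1}:=3h$. Our reference states are

$$z_k:=-(1+c_*h_k^2)\,\phi_{h_k}\quad(k\ge0),\qquad z_{-1}:=-(1+c_*h^2)\frac{\phi_h+\phi_{3h}}{1+a(\phi_h,\phi_{3h})}.$$

For $k\ge 0$, $z_k$ is the state of least cost with $z_k(h_k)=E(h_k)$. Moreover, $z_{-1}(h)=E(h)$. The states $z_k$ converge to $z_\infty:=-\phi_0$.

**Lemma 3.2.** *If $h$ is small enough, the following holds with constants independent of $k\ge0$.*

*(i) $(E-z_k)(h_{k+1})\asymp h_k^2$, and $(z_k-E)(r)\asymp h_k^2+r^2$ for $r=0$ and for $r=h_i$ with $i\ge0$, $i\ne k,k+1$.*

*(ii) $|(z_k-E)'|\lesssim h_k+|r|$ and $|z_k-E|\lesssim h_k^2+r^2$ on $\Omega$.*

*(iii) $z_{-1}>E$ on $[0;\sqrt\rho\,h]$.*

*(iv) $(z_k-z_{-1})(h_i)\gtrsim h^2$ for $i\in\{-1,0\}$ and $k>i$.*

*(v) $\|z_k-z_{k-1}\|_a\asymp h_k$.*

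*Proof.* For $h\to0$ and $0\le r\le3h$, the expansion (11) gives

$$\begin{aligned}(z_k-E)/N&=(\beta+c_*)(r-h_k)(r-\rho^{3/2}h_k)+o(h_k^2+r^2),\\ (z_{-1}-E)/N&=(h-r)\big(\beta(3h-r)-c_*(h+r)\big)+o(h^2),\\ \big((z_k-z_{-1})/N\big)(3h)&=c_*(h^2-h_k^2)+\beta(3h-h_k)^2+o(h^2).\end{aligned}$$

Since $\rho^2<\rho^{3/2}<\rho$ and $c_*<\beta$, this proves (i), (iii) and (iv). The $C^2$-function $z_\infty-E$ is nonnegative and vanishes at $0$, so its derivative is $O(|r|)$. Together with $\|z_k-z_\infty\|_a\lesssim h_k$ and $(z_k-E)(h_k)=0$ this gives (ii). Assertion (v) follows from (11) for $k\ge1$, and from $z_0\ne z_{-1}$ for $k=0$. □

We fix such an $h<b/6$. Lemma 3.1 yields a smooth $f>0$ such that $w=Gf$ satisfies

$$w=z_{-1}\ \text{ at }h_{-1}\text{ and }h_0,\qquad w\ge z_{-1}>E\ \text{ on }[0;\sqrt\rho\,h]. \tag{12}$$

**Conventions.** Two parameters remain. First $M$ is chosen large, and then $\eta>0$ is chosen small. All statements below are understood in this sense.

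Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $q,\sigma,\alpha$, and never on the number of the step. The symbol $o(1)$ refers to $M\to\infty$, and $O(M^{-\infty})$ means $O(M^{-m})$ for every $m$. In $\asymp_M$ the constants may depend on $M$, and $o_\eta(1)$ refers to $\eta\to0$ for fixed $M$. Terms of the last kind occur in finitely many steps only, so they can be absorbed into any positive bound that is independent of $\eta$.

### 3.2 Plateaus

Set $\ell:=e^{-M}$, $\mu_0:=M^2$, $\mu_j:=\sigma^j\mu_0$ and $\varepsilon_j:=\mu_j^{q/(q+1)}$. For $k\ge1$ define the plateau and its neighborhood

$$P_k:=[h_k;(1+\ell)h_k],\qquad I_k:=\{r:\operatorname{dist}(r,P_k)\le M\ell^2h_k\}.$$

Let $d_S$ be the distance to $S:=\{0\}\cup\bigcup_{k\ge1}P_k\subset[0;\sqrt\rho\,h]$. On each gap $]r_1;r_2[$ between two plateaus put $D:=(r-r_1)^2(r_2-r)^2/(r_2-r_1)^2$, and elsewhere put $D:=d_S^2$. Then $D\in C^{1,1}$ and $d_S^2/4\le D\le d_S^2$. Our preliminary bound is

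$$\psi:=E-\Phi,\qquad \Phi:=\frac{M^2D}{M^2\ell^4+Df^{1/q}} .$$

It belongs to $C^{1,1}$, it agrees with $E$ on $S$, and

$$\Phi\asymp\min\{d_S^2/\ell^4,M^2\}\ge M^2d_S^2. \tag{13}$$

Call a function $y$ *clear* if $|y|\le C_0$ and $y-\psi\ge c_0(1+\Phi)$. By (12), $w$ and $z_{-1}$ exceed $E$ on a fixed neighborhood of $S$. Outside this neighborhood $\Phi\gtrsim M^2$. We can thus fix $C_0,c_0>0$, independently of $M$, such that every function within uniform distance $c_0$ of a convex combination of $w$ and $z_{-1}$ is clear. A function that lies pointwise between clear functions is clear as well.

**Lemma 3.3.** *If $y$ is clear on $\Omega'\subset\Omega$ and $\mu=\mu_j$, then*

$$\|\lambda(y-\psi)-\sigma^{qj}f\|_{L_1(\Omega')}+\|W(y-\psi)\|_{L_2(\Omega')}\lesssim\sigma^{qj}M^{-2}.$$

*Proof.* Where $d_S\ge\ell$ we have $y-\psi=M^2f^{-1/q}(1+O(M^{-2}))$, and both bounds hold pointwise. The remaining set has measure $O(M\ell)$, and there $\lambda+W\lesssim\sigma^{qj}M^{2q}$. □

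The plateau $P_k$ will hold the state in step $j=n+1+k$, where $n$ is chosen as follows. Let $\xi_k:=h_k^2/\varepsilon_{n+1+k}$. By (10), $h_k^3\xi_k^\gamma$ does not depend on $k$. Take the smallest $n\ge1$ with $\ell h^3\xi_0^\gamma\ge M$. Then

$$\ell h_k^3\xi_k^\gamma\asymp M,\qquad \xi_k^{-1}\le\xi_0^{-1}=O(M^{-\infty}),\qquad \sigma^{qn}=O(M^{-\infty}). \tag{14}$$

### 3.3 Spikes and the Starting Point

The plateaus are effective only for very small $\mu$, when the central path is already close to the solution. To hold the iterates back until then, we add two narrow spikes at $h_i$, $i\in\{-1,0\}$. They will give way after $j_{-1}:=n$ and $j_0:=n+1$ steps, respectively. Define

$$\tau_{i,j}:=\eta^{\,1-(q+1)^{j-j_i-1/2}}\qquad(0\le j\le j_i+1).$$

As $\eta\to0$, these numbers tend to $0$ for $j\le j_i$ and to $\infty$ for $j=j_i+1$. Further,

$$\eta^q\tau_{i,j-1}^{-q-1}=1/\tau_{i,j},\qquad \tau_{i,j-1}/\tau_{i,j}\to0,\qquad \eta^q/\tau_{i,j}\to0. \tag{15}$$

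Let $T_i:=[h_i-2\eta^q;h_i+2\eta^q]$, $T:=T_{-1}\cup T_0$ and $\Omega':=\Omega\setminus T$.

**Lemma 3.4.** *There is a bound $\underline y\in C^{1,1}$ with $\underline y<0$ for which $x_0:=x(\mu_0)=(y_0,\alpha Ay_0)$ is strictly feasible and $\|y_0-w\|_a\le1/M$. On $\Omega'$ we have $\underline y=\psi$. On $T_i$ we have $\psi\le\underline y\le y_0-\tau_{i,0}$, and the second inequality is an equality on the middle half of $T_i$.*

*Proof.* Take smooth functions $0\le\chi_i\le1$ that are supported in $T_i$ and equal to $1$ on its middle half. For $v\in H$ with $\|v-w\|_a\le1/M$ put

$$s[v]:=\sum_i\chi_i\tau_{i,0}+\Big(1-\sum_i\chi_i\Big)(v-\psi).$$

Since $v$ is clear, $s[v]\ge\tau_{i,0}$ on $T_i$. Thus $\int_T\mu_0^qs[v]^{-q}=o_\eta(1)$ by (15). By Lemma 3.3, the continuous and compact map $v\mapsto G(\mu_0^qs[v]^{-q})$ has its values within $O(M^{-2})$ of $w$. Schauder's theorem yields a fixed point $y_0$.

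Set $\underline y:=y_0-s[y_0]$. Then $F(x_0;\mu_0)=0$, so that $x_0=x(\mu_0)$ by convexity. On $T_i$ the bound is a convex combination of $\psi$ and $y_0-\tau_{i,0}$. The remaining assertions follow, since $y_0\in C^4$, $\psi<0$ and $w(h_i)=z_{-1}(h_i)<0$. □

## 4 The Course of the Iteration

We fix the bound of Lemma 3.4. For $j\ge1$, *step $j$* is the computation (3) with $x_-=x_{j-1}$ and $\mu=\mu_j$, and $x_j$ is its result. We first analyze this sequence, and then verify that the algorithm generates it.

### 4.1 Creation of a Contact

For $k\ge0$ we call $\tilde y\in H$ *$k$-near* if $\|\tilde y-z_k\|_a\le M^{-1/4}h_k$ and, in the case $k\ge1$,

$$M^{-3/2}h_k^2\le(\tilde y-z_k)(h_k)\le M^{-1/2}h_k^2 .$$

Such a state misses all plateaus but one. Let $\Omega_k:=\Omega\setminus I_{k+1}$ for $k\ge1$, and $\Omega_0:=\Omega\setminus(I_1\cup T_0)$.

**Lemma 4.1.** *Let $\tilde y$ be $k$-near and $\tilde s:=\tilde y-\underline y$. Then $|\tilde y-E|\lesssim h_k^2+r^2$, and*

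$$\tilde s^-\asymp h_k^2\ \text{ on }P_{k+1},\qquad \tilde s^-\lesssim h_k^2\ \text{ on }I_{k+1},\qquad M^2\tilde s\ge h_k^2+|z_{k+1}-\underline y|\ \text{ on }\Omega_k .$$

*Proof.* Let $v:=\tilde y-E$. Nearness implies $|\tilde y-z_k|\lesssim M^{-1/4}(h_k^2+r^2)$. By Lemma 3.2(ii), $|v'|\lesssim h_k+|r|$ and $|v|\lesssim h_k^2+r^2$. The plateaus have relative length $\ell$. Hence Lemma 3.2(i), and the lower bound for $v(h_k)$ if $k\geq1$, give

$$-v\asymp h_k^2\ \text{ on }P_{k+1},\qquad v\gtrsim M^{-3/2}(h_k^2+r^2)\ \text{ on }S\setminus P_{k+1}.$$

As $\tilde s=v+\Phi$ on $\Omega'$, the assertions on $P_{k+1}$ and $I_{k+1}$ follow.

Let $r\in\Omega'\setminus I_{k+1}$, and let $r'$ be a nearest point of $S$. By (13) and Young's inequality,

$$\tilde s(r)\ge v(r')-C(h_k+r'+d_S)d_S+\Phi\ \ge\ v(r')-CM^{-2}(h_k^2+r'^2)+\tfrac12\Phi .$$

If $r'\in P_{k+1}$, then $d_S\ge M\ell^2h_{k+1}$, and $\Phi\gtrsim M^2h_k^2$ dominates the other terms. Since $r^2\lesssim r'^2+\Phi$, we obtain in all cases

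$$\tilde s\gtrsim M^{-3/2}(h_k^2+r^2).$$

This also holds on $T_i\subset\Omega_k$, where $\tilde s\ge\tilde y-y_0\gtrsim1$ by Lemma 3.2(iv) and (12). Finally, $|z_{k+1}-\underline y|\le\tilde s+C(h_k^2+r^2)$. □

Pointwise damping turns the violation on $P_{k+1}$ into a stiff contact. For $k\ge1$ we say that $(H_k)$ holds if the data of step $n+1+k$ satisfy

$$W\le C_1\xi_k^\gamma\ \text{ on }I_k,\qquad W\ge\xi_k^\gamma/C_1\ \text{ on }P_k, \tag{16}$$

$$W\le1\ \text{ on }I_{k+1},\qquad \int_{\Omega\setminus I_k}W\big(h_k^2+|z_k-\underline y|\big)\le h_k^2/M, \tag{17}$$

$$p_-=\alpha A\tilde y\quad\text{and}\quad 0\le y_--\tilde y\le C_1h_k^2\quad\text{for a }(k-1)\text{-near }\tilde y. \tag{18}$$

The constant $C_1$ is fixed once and for all by the next lemma, whose assumptions do not involve it.

**Lemma 4.2.** *Let $k\ge0$. Assume that in step $n+1+k$ the states $\hat y$ and $\overline y$ are $k$-near and that $W\le1$ on $I_{k+1}$. If $k=0$, assume also that $\int_{T_0}W=o_\eta(1)$ in step $n+2$. Then $(H_{k+1})$ holds, with $C_1$ depending only on $q,\sigma,\alpha$.*

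*Proof.* In the given step $h_k^2=\varepsilon\xi_k$, and $\lambda\le2\varepsilon$ on $I_{k+1}$. By Lemma 2.1(i), Lemma 4.1 and (6),

$$\lambda(s_+)\lesssim\varepsilon\xi_k,\qquad W(s_+)\lesssim\xi_k^{1+1/q}\qquad\text{on }I_{k+1},$$

and the reverse estimates hold on $P_{k+1}$. Apply Lemma 2.1(i) once more to the final slack $s_{new}=\mathcal D(s_+,\overline s)$. We obtain $\lambda(s_{new})\lesssim\varepsilon\xi_k^{2+1/q}$ and $W(s_{new})\lesssim\xi_k^\gamma$, again with the reverse estimates on $P_{k+1}$. The reduction of $\mu$ multiplies $W$ by $\sigma^q$, and $\xi_{k+1}\asymp\xi_k$. This proves (16).

On $\Omega_k$ we have $s_{new}\ge\overline s\ge h_k^2/M^2$. By (14), $W(s_{new})\le1$ and $\lambda(s_{new})\le\varepsilon$ there. Lemma 4.1 gives

$$W(s_{new})\big(h_{k+1}^2+|z_{k+1}-\underline y|\big)\le M^2W(s_{new})s_{new}\le qM^2\varepsilon=O(M^{-\infty})h_{k+1}^2 .$$

For $k=0$ the set $T_0$ contributes $o_\eta(1)$ to the integral. This proves (17). Lemma 2.1(ii), applied to the second damping, gives (18) with $\tilde y=\overline y$. □

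### 4.2 The Jamming Phase

**Lemma 4.3.** *Let $(H_k)$ hold. Then in step $n+1+k$ the states $\hat y$ and $\overline y$ are $k$-near, and*

$$K\asymp M/h_k^2,\qquad \Gamma\lesssim K^{-1/2},\qquad h_k\lesssim\|\delta x\|\lesssim\sqrt M\,h_k .$$

*Proof.* By (14), (16) and (17),

$$K\asymp\ell h_k\xi_k^\gamma\asymp M/h_k^2,\qquad \int W(r-h_k)^2\lesssim K\ell^2h_k^2+1/M\lesssim1/M .$$

Hence every $v\in H$ satisfies

$$\big\|\sqrt W(v-v(h_k))\big\|_{L_2}\lesssim M^{-1/2}\|v\|_a,\qquad |v(h_k)|\lesssim K^{-1/2}\|v\|_W. \tag{19}$$

*Response to a load.* For a measure $\nu$ put $|\nu|_*:=\int(1+\sqrt K|r-h_k|)\,d|\nu|$. By (19), $|\int v\,d\nu|\lesssim K^{-1/2}|\nu|_*\|v\|_W$. Let $e\in H$ solve $a_W(e,v)=\int v\,d\nu$ for all $v\in H$. Testing with $v=e$ and with $v=1$, and using (19) again, we find

$$\|e\|_W\lesssim K^{-1/2}|\nu|_*,\qquad |Ke(h_k)-\nu(\Omega)|\lesssim M^{-1/2}|\nu|_*. \tag{20}$$

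*Small loads.* We claim that

$$|\nu_0|_*\lesssim M^{-1/2}\qquad\text{for}\quad\nu_0:=\varepsilon(1+W)+W|z_k-\underline y|. \tag{21}$$

The first term contributes $O(\varepsilon K)=O(M/\xi_k)$. On $I_k$ the weight in $|\cdot|_*$ is bounded, and $|z_k-\underline y|\le C\ell h_k^2+\Phi$. The function $\Phi$ vanishes on $P_k$. On $I_k\setminus P_k$ it is at most $M^2h_k^2$, and the integral of $W$ over this set is $O(M\ell K)$. So the second term contributes $O(M^4\ell)$ on $I_k$. By (17) it contributes $O(\sqrt Kh_k^2/M)$ outside $I_k$. This proves (21).

*The Newton step.* We have $a(z_k,v)=-m_kv(h_k)$ with $m_k:=(1+c_*h_k^2)/N(h_k)\asymp1$. By (6) and (7), $e:=\hat y-z_k$ is the response to

$$\nu=m_k\delta_{h_k}+(q+1)\lambda-W(z_k-\underline y).$$

Now (20) and (21) give $\|e\|_W\lesssim K^{-1/2}$ and $Ke(h_k)=m_k+o(1)$. Thus $\hat y$ is $k$-near. By Lemma 4.1, $\hat s^-$ is $O(h_k^2)$ and vanishes outside $I_{k+1}$.

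*The simplified step.* By Lemma 2.1(iii), $0\le R\le W|e|+\nu_0+\hat s^-$. The Cauchy–Schwarz inequality gives $|We|_*\lesssim\sqrt K\|e\|_W$, and therefore $|R|_*\lesssim1$. From (8), (20) and $R\ge0$ we obtain

$$\|\overline y-\hat y\|_W\lesssim K^{-1/2},\qquad -o(1)\le K(\overline y-\hat y)(h_k)\lesssim1 .$$

So $\overline y$ is $k$-near, too. Lemma 2.1(ii) and $W\le1$ on $I_{k+1}$ yield

$$\big\|\sqrt{1+W}g\big\|_{L_2}\lesssim\varepsilon\sqrt K+\sqrt\ell\,h_k^2=O(M^{-\infty})h_k .$$

This proves the bound for $\Gamma$.

*Length of the step.* With $\tilde y$ from (18), Lemma 3.2(v) gives $\|\hat y-\tilde y\|_a\asymp h_k$. The lower bound for $\|\delta x\|$ follows from Lemma 2.2. Lemma 4.1 gives $|(\hat y-\tilde y)(h_k)|\lesssim h_k^2$. Hence $\|\delta x\|\lesssim h_k+\sqrt Kh_k^2$ by (18) and (19). □

By Lemma 4.2 and Lemma 4.3, $(H_1)$ implies $(H_k)$ for all $k$. It remains to reach $(H_1)$ from the central path.

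### 4.3 The Initial Phase

We will show that the spikes follow the prescribed schedule

$$y_j-y_0+\tau_{i,0}\asymp_M\tau_{i,j}\quad\text{on }T_i\qquad(0\le j\le j_i). \tag{22}$$

This is trivial for $j=0$. If it holds for $j-1$, then by Lemma 3.4 and (15) the data of step $j$ satisfy

$$K_i:=\int_{T_i}W\asymp_M\frac1{\tau_{i,j}},\qquad K_i\eta^q+K_i\sup_{T_i}|y_--y_0|+\int_{T_i}\lambda=o_\eta(1). \tag{23}$$

As $\eta\to0$, we thus have $K_i\to\infty$ for $j\le j_i$, and $K_i\to0$ for $j=j_i+1$. In the first case we call the spike *rigid*. Let $\Pi$ be the $a$-orthogonal projection onto the span of those $G_{h_i}$ that belong to rigid spikes.

**Lemma 4.4.** *Let (23) hold for both spikes. Assume that $a(e,v)+\int_TWev=a(\varphi,v)$ for all $v\in H$, where $\varphi$ stays bounded in $H$ as $\eta\to0$. Then*

$$e=\varphi-\Pi\varphi+o_\eta(1),\qquad \sum_{i\ \mathrm{rigid}}K_ie(h_i)G_{h_i}=\Pi\varphi+o_\eta(1),\qquad \int_TWe^2=o_\eta(1).$$

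*Proof.* Testing with $e$ bounds $\|e\|_a$ and $\int_TWe^2$. On $T_i$ we have $e=e(h_i)+O(\eta^q)$. Hence $e(h_i)\to0$ at rigid spikes, which means $\Pi e\to0$. At a non-rigid spike $K_ie(h_i)\to0$. Since $K_i\eta^q\to0$, the equation becomes

$$e+\sum_{i\ \mathrm{rigid}}K_ie(h_i)G_{h_i}=\varphi+o_\eta(1).$$

Applying $\Pi$ and its complement gives the first two assertions. In particular $K_ie(h_i)$ is bounded, and the third follows. □

**Lemma 4.5.** *In the steps $1\le j\le n+1$ we have $\Gamma\lesssim M^{-2}\min\{1,\|\delta x\|\}$ and $\overline y(h)=E(h)+o(1)$. For $j\le n$ we have $[L]\lesssim\|\delta x\|$. Finally, $(H_1)$ holds.*

*Proof.* Assume inductively that $y_{j-1}$ is clear on $\Omega'$ and satisfies (22) for both spikes. This is true for $j=1$. By (12), $z:=\Pi w$ equals $z_{-1}$ for $j\le n$ and $z_0$ for $j=n+1$.

*The Newton step.* By (7), $e:=\hat y-y_0$ satisfies

$$a_W(e,v)=-a(y_0,v)+\int\big(\lambda+W(y_--y_0)\big)v .$$

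Lemma 3.3 and (23) show that $\|e\|_a\lesssim1$. Move $\int_{\Omega'}Wev$ to the right hand side. Then Lemma 4.4 applies with $\varphi=-y_0+\sigma^{qj}w+O(\sigma^{qj}M^{-2})$. Since $\Pi y_0=z+O(1/M)$, it yields

$$\hat y=\Pi y_0+\sigma^{qj}(w-z)+O(\sigma^{qj}M^{-2}), \tag{24}$$

$$\sum_{i\ \mathrm{rigid}}K_ie(h_i)G_{h_i}=-(1-\sigma^{qj})z+O(1/M).$$

The coefficients of $-z$ with respect to these $G_{h_i}$ are positive. So $K_ie\asymp1$ on each rigid spike, and $\delta y>0$ there by (23).

For $j\le n$, (24) shows that $\hat y$ is clear. For $j=n+1$, it shows together with (14) that $\hat y=z_0+O(1/M)$ is $0$-near. In this case $\delta y>0$ on $T_{-1}$ by Lemma 3.2(iv).

*The simplified step.* Put $\delta_j:=\sigma^{qj}M^{-2}$ for $j\le n$, and $\delta_{n+1}:=M^{-2}$. We claim that $\|R\|_{L_2(\Omega')}\lesssim\delta_j$. For $j\le n$ this follows from Lemma 2.1(iv) and Lemma 3.3. For $j=n+1$ we use Lemma 2.1(iii). Here $\varepsilon$ and $W|_{\Omega'}$ are $O(M^{-\infty})$, and $|\hat s|\lesssim M^2$. By Lemma 4.1, $\hat s^-$ is bounded and confined to $I_1$, which has length $O(\ell)$.

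On $T_i$ we have $g=0$ and $0\le R\le W\delta y$. Hence $R_i:=\int_{T_i}R$ satisfies $0\le R_i\lesssim1$, and $R_i=o_\eta(1)$ at a non-rigid spike. By (8), $\overline e:=\overline y-\hat y$ is bounded in $H$. Lemma 4.4 applies to it with $\varphi=\sum_{i\ \mathrm{rigid}}R_iG_{h_i}+O(\delta_j)$. We obtain

$$\|\overline e\|_W\lesssim\delta_j,\qquad K_i\overline e(h_i)=R_i+O(\delta_j)\quad\text{at rigid spikes}.$$

Since $(1+W)g\le R$, it follows that $\Gamma\lesssim\delta_j$.

*The new iterate.* On a rigid spike, both $\hat y-y_0$ and $\overline y-y_0$ are positive and of order $1/K_i$, and $y_j$ lies between $\hat y$ and $\overline y$. This proves (22) and $\overline y(h)=E(h)+o(1)$. For $j\le n$, the states $y_-,\hat y,\overline y$ are clear on $\Omega'$, and hence so is $y_j$. This closes the induction.

*Length of the step.* We have $p_{j-1}=\alpha A\tilde y$, where $\tilde y$ is the previous $\overline y$, or $\tilde y=y_0$ for $j=1$. It satisfies (24) for the index $j-1$, up to an error $O(\sigma^{q(j-1)}/M)$. Moreover $w\ne z_{-1}$, because $\mathcal Lw$ is a function and $\mathcal Lz_{-1}$ is not. For $j\le n$, Lemma 2.2 therefore gives $\|\delta x\|\gtrsim\sigma^{qj}$. On the other hand, (9), Lemma 3.3 and (23) give $[L]\lesssim\sigma^{qj}$. For $j=n+1$ we find $\|\delta x\|\gtrsim\|z_0-z_{-1}\|_a-o(1)\gtrsim1$.

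In step $n+1$ both $\hat y$ and $\overline y$ are $0$-near, and $W\le1$ on $I_1$. By (22) and (23), $K_0=o_\eta(1)$ in step $n+2$. Lemma 4.2 now gives $(H_1)$. □

### 4.4 False Convergence

**Theorem 4.6.** *Consider (1) with $y_d=0$ and $0<\alpha\le2\cdot10^{-3}$. Let $q\ge1$, $\sigma\in]0;1[$ and $\Theta_{des},\Lambda_{des},\theta>0$ be given. There are $\mu_0>0$ and a bound $\underline y\in C^{1,1}(\overline\Omega)$ with $\underline y<0$, so that $x_{opt}=0$, with the following property. Run the algorithm of Section 2.2 with exact steps and without termination, starting from the central path point $x(\mu_0)$ with the parameter $\sigma\mu_0$. Then:*

*(i) Every corrector succeeds after one step with $[\Theta]\le\theta$, and $\mu_j=\sigma^j\mu_0$ for all $j$.*

*(ii) The Newton corrections $\|\delta x\|_{x_{j-1};\mu_j}$ and the error estimates $[e]$ and $[L]$ are at most $C\rho^j$, with $\rho<1$ from (10) and $C$ independent of $j$.*

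*(iii) $\|x_j-x_{opt}\|_0\ge1-\theta$ for all $j$. The pairs $(y_j,p_j/\alpha)$ converge in $C(\overline\Omega)\times L_2(\Omega)$ to a feasible pair with $J=1/2$, whereas the optimal value is $0$.*

*(iv) The true contraction tends to one:*

$$\frac{\|x_{j-1}+\delta x-x(\mu_j)\|_{x_{j-1};\mu_j}}{\|x_{j-1}-x(\mu_j)\|_{x_{j-1};\mu_j}}\to1 .$$

*Proof.* By Lemmas 4.2, 4.3 and 4.5, $(H_k)$ holds for all $k\ge1$. In step $n+1+k$ with $k\ge0$, the estimate (9) and $(H_{k+1})$ give

$$[L]\lesssim\varepsilon\sqrt M/h_k=\sqrt M\,h_k/\xi_k\lesssim h_k\lesssim\|\delta x\|.$$

Hence, uniformly in all steps,

$$\Gamma\lesssim M^{-1/2}\|\delta x\|,\qquad [L]\lesssim\|\delta x\| .$$

By Lemma 2.2, $[\Theta]\lesssim M^{-1/2}$ and $\|x-x_-\|=(1+o(1))\|\delta x\|$. For large $M$ the second correction is therefore added, and (4) holds. At $\sigma'=\sigma$ the left hand side of (5) is $O([\Theta])$, so $\sigma$ is selected. By induction, the algorithm generates our sequence $x_j$. This proves (i), and (ii) follows from Lemma 4.3.

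In each step $p_j=\alpha A\overline y$ and $\|y_j-\overline y\|_{L_2}\le2\Gamma=o(1)$. For $j\le n+1$ we have $\|\overline y\|_a\ge|\overline y(h)|/N(h)\ge1-o(1)$, and the same argument applies to $y_0$. In the later steps $\|\overline y\|_a\ge\|z_k\|_a-o(1)\ge1-o(1)$. By (18) the iterates converge to $(z_\infty,\alpha Az_\infty)$. This limit satisfies the state equation and the bound, and $\|z_\infty\|_a=1$. This proves (iii).

Since $x(\mu_j)\to0$, the denominator in (iv) stays away from zero. By (ii) it differs from the numerator by at most $C\rho^j$. □

Thus a single problem defeats the algorithm for *every* positive termination tolerance: the run stops successfully with an error of at least $1-\theta$.

**Remark 4.7.** For a fixed tolerance, this behavior is stable. A step and its estimates depend continuously on the strictly feasible point $x_-\in C(\overline\Omega)\times L_2(\Omega)$, and (4) and (5) hold with strict inequalities. False termination therefore occurs for all starting values in a neighborhood of $x(\mu_0)$, whose size depends on the tolerance.

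**Remark 4.8.** The failure is not caused by the second correction in (3). If it is never added, the proof applies with $\gamma=1+1/q$. One omits the second application of Lemma 2.1(i) in Lemma 4.2 and uses $\hat y$ in place of $\overline y$ to describe the new iterate. We do not treat finite element steps with a fixed relative accuracy, or the sums of barrier functions of different orders that are used in the experiments of [12].

## 5 A Sharp Error Bound

For small $[\Theta]$ and weak damping, the estimate $[e]$ is essentially $\|\delta\overline x\|$. We now determine the factor that makes this quantity part of a reliable bound.

Let $y_d$ and $\underline y$ be arbitrary again. Large constants are Slater points of (1). Hence there is a nonnegative measure $m$ on $\overline\Omega$ (cf. [3]) with

$$a(y_{opt},v)-\int y_dv=\int v\,dm\quad(v\in H),\qquad \int(y_{opt}-\underline y)\,dm=0 .$$

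The first part of the following proof is a standard duality argument; see [7] for a finite element counterpart of such comparisons. The second part relates it to the simplified Newton correction.

**Theorem 5.1.** *Consider (1) with $0<\alpha\le1$. For every $\mu>0$ and every strictly feasible $x_-$, the exact step (3) satisfies*

$$\|x_-+\delta x-x_{opt}\|_0\le C_\infty\sqrt{1+K}\;\|\delta\overline x\|_{x_-;\mu}+\Big(q\int\lambda s+m(\overline\Omega)\,\|\hat s^-\|_\infty\Big)^{1/2}. \tag{25}$$

*If $\alpha\le2\cdot10^{-3}$, then for every $q\ge1$ there is a single problem for which (25) fails whenever $C_\infty\sqrt{1+K}$ is replaced by a function of $K$ that is $o(\sqrt K)$ as $K\to\infty$.*

*Proof.* Let $\hat\lambda:=\lambda-W\delta y$ and $e:=\hat y-y_{opt}$. The left hand side of (25) is $\|e\|_a$. We have $e\le\hat s$, with equality $m$-almost everywhere. By (7),

$$\|e\|_a^2=\int\hat\lambda e-\int e\,dm\le\int\hat\lambda^+\hat s+C_\infty\|\hat\lambda^-\|_{L_1}\|e\|_a+m(\overline\Omega)\|\hat s^-\|_\infty .$$

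From $\hat\lambda=\lambda(q+1-q\hat s/s)$ we get $\hat\lambda^+\hat s\le\frac{(q+1)^2}{4q}\lambda s\le q\lambda s$. Solving the quadratic inequality, we see that (25) follows once we show

$$\|\hat\lambda^-\|_{L_1}\le\sqrt{1+K}\,\|\delta\overline x\| .$$

Where $\hat\lambda<0$ we have $\delta y>0$, hence $g=0$ and $R=\lambda(\hat s)-\hat\lambda\ge\hat\lambda^-$. By Lemma 2.1(iii), $\hat\lambda^-\le R-(1+W)g$ holds everywhere. Testing (8) with $v=1$ gives

$$\int\big(R-(1+W)g\big)=\int(1+W)\,\delta\overline y+\int\delta\overline p\le\sqrt{1+K}\,\|\delta\overline x\| .$$

This proves (25).

For the second assertion, consider the run of Theorem 4.6. There $m=0$, and $\lambda s\le\varepsilon^2(1+W)$ implies $\int\lambda s\lesssim Mh_k^2/\xi_k^2\to0$. By Lemma 2.2 and Lemma 4.3, $K\to\infty$ and $\|\delta\overline x\|\lesssim K^{-1/2}$. The left hand side of (25) tends to $1$, while the right hand side with a factor $o(\sqrt K)$ would tend to $0$. □

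The number $K$ is the integral of a weight that is assembled in every Newton step anyway. A termination test based on (25), with any upper bound for $m(\overline\Omega)$, thus needs no additional linear system. It cannot accept an inaccurate point, although it does not by itself prevent the jamming of Section 4.

## References

[1] U. Ascher and M.R. Osborne. A note on solving nonlinear equations and the natural criterion function. *J. Optim. Theory Appl.*, 55:147–152, 1987.

[2] B. Azmi and A. De Marchi. Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints. arXiv:2609.13813, 2026.

[3] E. Casas. Control of an elliptic problem with pointwise state constraints. *SIAM J. Control Optim.*, 24:1309–1318, 1986.

[4] P. Deuflhard. *Newton Methods for Nonlinear Problems. Affine Invariance and Adaptive Algorithms*. Springer, 2004.

[5] F. Kruse and M. Ulbrich. A self-concordant interior point approach for optimal control with state constraints. *SIAM J. Optim.*, 25:770–806, 2015.

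[6] S. Leyffer. Penalty interior-point method fails to converge. arXiv:math/0310357, 2003.

[7] K. Deckelnick and M. Hinze. Convergence of a finite element approximation to a state-constrained elliptic control problem. *SIAM J. Numer. Anal.*, 45:1937–1953, 2007.

[8] W.F. Mascarenhas. The affine scaling algorithm fails for stepsize 0.999. *SIAM J. Optim.*, 7:34–46, 1997.

[9] I.P.A. Papadopoulos and M. Hintermüller. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

[10] A. Schiela. Barrier methods for optimal control problems with state constraints. ZIB Report 07-07, Zuse Institute Berlin, 2007.

[11] A. Schiela. An interior point method in function space for the efficient solution of state constrained optimal control problems. *Math. Program.*, 138:83–114, 2013.

[12] A. Schiela and A. Günther. Interior point methods in function space for state constraints – inexact Newton and adaptivity. Hamburger Beiträge zur Angewandten Mathematik 2009-01, 2009.

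[13] R.J. Vanderbei. Affine-scaling trajectories associated with a semi-infinite linear program. *Math. Oper. Res.*, 20:163–174, 1995.

[14] A. Wächter and L.T. Biegler. Failure of global convergence for a class of interior point methods for nonlinear programming. *Math. Program.*, 88:565–574, 2000.

[15] P. Wolfe. On the convergence of gradient methods under constraint. *IBM J. Res. Develop.*, 16:407–411, 1972.
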